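\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \rvert}
\newcommand{\proj}[1]{\lvert #1 \rangle\!\langle #1 \rvert}
\newcommand{\QBCE}{\mathrm{QBCE}}
\newcommand{\qis}{\succeq_{\mathrm{QIS}}}
\newcommand{\inc}{\sqsupseteq_{\mathrm{inc}}}

\begin{document}
\title[A Direct Proof of the Quantum Comparison Theorem]{A Direct Proof of the
Comparison Theorem for Quantum Information Structures in Games}
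\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sezer (2026) proves that, for finite games and finite-dimensional systems, quantum
individual sufficiency implies inclusion of the sets of quantum Bayes correlated
equilibrium outcomes. That proof passes through a characterization of obedience by
operator inequalities. We obtain the same theorem straight from the definitions, by one
trace identity: every deviation under the less informative structure can be imitated under
the more informative one. A separate elementary argument gives the converse whenever the
more informative structure is classical, and recovers both of Sezer's partial converses.
A one-qubit example shows that the unrestricted converse is false.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A better informed player has more ways to disobey a mediator. Bergemann and
Morris~\cite{BM2016} turn this observation into an equivalence: a classical information
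structure is individually sufficient for another if and only if, in every game, each of
its Bayes correlated equilibrium outcomes is also one for the other.
Sezer~\cite{Sezer2026} extends the model to players who hold quantum systems and may
measure them before acting. The main result there is a comparison
theorem~\cite[Thm.~9.4]{Sezer2026}: if $Q$ is quantum individually sufficient for $Q'$,
then in every finite game each quantum Bayes correlated equilibrium (QBCE) outcome under
$Q$ is also one under $Q'$. This paper gives a simpler proof of that theorem, with the same
hypotheses and the same conclusion.

\subsection{Why a characterization of obedience is not needed}

The proof in~\cite{Sezer2026}, the only one we know of, first transfers the mediator's
decision rule from $Q$ to $Q'$. To show that the new rule is obedient, it builds
obedience operators from the payoffs and proves that obedience is equivalent to a system
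of Loewner inequalities among them~\cite[Thm.~6.2]{Sezer2026}. One direction of the
equivalence, which constructs a measurement from an eigenvector, converts obedience under
$Q$ into inequalities. A transformation law for the operators carries these to $Q'$, and
the other direction converts them back.

This round trip determines which rules are obedient, and a comparison asks for less. It is
enough to match each deviation under $Q'$ with a deviation under $Q$ that has the same
statistics. The adjoint of the player's local map provides the match.

\subsection{The argument and what it yields}

We keep Sezer's transfer of the decision rule and replace the rest of the proof by
identity~\eqref{eq:key} below. The obedience operators, their transformation law and both
halves of the Loewner characterization drop out, and no computation with payoffs remains.
The argument covers any number of players, positive maps that need not be completely
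positive, and states of any rank.

For completeness we also treat the two partial converses
of~\cite[Thms.~9.10 and~9.11]{Sezer2026}. There the first rests on an embedding theorem and
on the converse theorem of Bergemann and Morris, and the second on a separate analysis of
structures without incentive content. Here both come from one explicit finite game. This
material is not used in the proof of the comparison theorem.

\subsection{Organization}

Section~\ref{sec:related} credits the ideas used and lists the results.
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:order} proves the comparison
theorem and then its converse for classical $Q$. Section~\ref{sec:example} shows that the
converse can fail for other $Q$.

\section{Related work and contributions}\label{sec:related}

\subsection{Review of the related literature}

\paragraph{Quantum information structures in games.} The model, the sufficiency relation,
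the statement of Theorem~\ref{thm:main} and the transfer of decision rules are due to
Sezer~\cite{Sezer2026}. The two-outcome deviations in Sections~\ref{sub:complete}
and~\ref{sec:example} are the ones used there to prove the Loewner characterization.

\paragraph{Quantum statistical experiments.} Pulling a measurement back through the
adjoint of a positive trace-preserving map is a standard device. It is the quantum form of
the easy half of Blackwell's theorem~\cite{Blackwell1953}, and it underlies Buscemi's
statistical morphisms~\cite[Def.~13 and Rem.~8]{Buscemi2012}; see also
Jen\v{c}ov\'a~\cite{Jencova2012}. Our observation is that this device alone transfers
obedience. Matsumoto~\cite{Matsumoto2014a} shows that positive maps do not characterize the
ordering of quantum experiments by their value in classical decision problems.
Section~\ref{sec:example} gives a negative answer of the same kind for the incentive
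ordering. It uses unambiguous state discrimination~\cite{Ivanovic1987} and the fact that a
pure state splits only proportionally, which plays a similar role
in~\cite[Sec.~5]{Matsumoto2014b}.

\paragraph{Classical orderings.} Proving a converse with a game in which players report
their beliefs under a quadratic score~\cite{Brier1950} is the method of Bergemann and
Morris~\cite{BM2016}. We follow it, attaching small fair bets to the reports so that a
single finite game suffices.

\subsection{Summary of contributions}

All games are finite and all Hilbert spaces are finite dimensional.
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{A direct proof of the comparison theorem} (Theorem~\ref{thm:main}), at the
full strength of~\cite[Thm.~9.4]{Sezer2026} and with no auxiliary lemma.
\item \textbf{Completeness for classical $Q$} (Theorem~\ref{thm:complete}), with $Q'$
arbitrary. Corollary~\ref{cor:regimes} deduces the two partial converses
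of~\cite{Sezer2026}.
\item \textbf{Failure of the unrestricted converse} (Proposition~\ref{prop:counter}), for
one player, two states and one qubit. This question is left unresolved
in~\cite{Sezer2026}.
\end{enumerate}

\section{Quantum information structures and equilibrium}\label{sec:prelim}

The definitions are those of~\cite{Sezer2026}. Fix players $i=1,\dots,n$ and a finite set
$\Omega$ of states. A \emph{basic game} $G$ specifies finite action sets $A_i$, payoffs
$u_i:A\times\Omega\to\R$ where $A=\prod_iA_i$, and a prior $\psi\in\Delta(\Omega)$ of full
support. We write $Z\succeq0$ when $Z$ is positive semidefinite. A \emph{POVM} is a finite
family of operators $M^b\succeq0$ that sum to $\1$.

\begin{definition}[Structures and decision rules]
A \emph{quantum information structure} $Q$ assigns a Hilbert space $\Hil_i$ to each player
and a density operator $\rho_\omega$ on $\Hil=\bigotimes_i\Hil_i$ to each state. A
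\emph{decision rule} for $(G,Q)$ consists of operators $\rho_\omega^a\succeq0$ with
$\sum_{a\in A}\rho_\omega^a=\rho_\omega$ for each $\omega$. Its \emph{outcome} is
$\nu(\omega,a)=\psi(\omega)\Tr\rho_\omega^a$.
\end{definition}

Let $\Tr_{-i}$ be the partial trace over all players other than $i$. A player who is
recommended $a_i$ can deviate by measuring $\Hil_i$ and playing the result.

\begin{definition}[QBCE]\label{def:qbce}
A decision rule is a \emph{QBCE} if, for all $i$, all $a_i\in A_i$ and all POVMs
$\{M^b\}_{b\in A_i}$ on $\Hil_i$,
\begin{equation}\label{eq:obed}
\sum_{\omega,a_{-i},b}\psi(\omega)\,\Tr\!\big[M^b\,\Tr_{-i}\rho_\omega^a\big]\,
\big(u_i(b,a_{-i},\omega)-u_i(a,\omega)\big)\ \le\ 0,
\end{equation}
where $a=(a_i,a_{-i})$. The left side is the \emph{gain} of the deviation. The outcomes of
such rules form the set $\QBCE(G,Q)$.
\end{definition}

Inequality~\eqref{eq:obed} is that of~\cite[Def.~5.4]{Sezer2026}, with the sums written out
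and the obedient payoff moved to the left using $\sum_bM^b=\1$.

\section{Quantum individual sufficiency and the comparison theorem}\label{sec:order}

\begin{definition}[{\cite[Def.~9.2]{Sezer2026}}]\label{def:qis}
$Q$ is \emph{quantum individually sufficient} for $Q'$, written $Q\qis Q'$, if there are
positive trace-preserving linear maps $\Tm_\omega:\Bop(\Hil)\to\Bop(\Hil')$, one for each
state, and $\Phi_i:\Bop(\Hil_i)\to\Bop(\Hil_i')$, one for each player, such that
$\Tm_\omega(\rho_\omega)=\rho'_\omega$ and
\begin{equation}\label{eq:compat}
\Tr_{-i}\Tm_\omega(\xi)=\Phi_i(\Tr_{-i}\xi)
\end{equation}
for all $i$, all $\omega$ and all $\xi$ supported on the support of $\rho_\omega$. The
\emph{incentive ordering} $Q\inc Q'$ means that $\QBCE(G,Q)\subseteq\QBCE(G,Q')$ for all
basic games $G$.
\end{definition}

\begin{theorem}[Comparison theorem]\label{thm:main}
If $Q\qis Q'$, then $\QBCE(G,Q)\subseteq\QBCE(G,Q')$ for every basic game $G$.
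\end{theorem}

\begin{proof}
Let $\{\rho_\omega^a\}$ be a QBCE of $(G,Q)$. The operators $\Tm_\omega(\rho_\omega^a)$ are
positive semidefinite, sum over $a$ to $\rho'_\omega$, and have the same traces as the
$\rho_\omega^a$. So they form a decision rule for $(G,Q')$ with the same outcome.

Let $\{M^b\}$ be a POVM on $\Hil_i'$, and let $\Phi_i^*$ be the adjoint of $\Phi_i$, defined
by $\Tr[\Phi_i^*(M)\xi]=\Tr[M\Phi_i(\xi)]$. Then $\{\Phi_i^*(M^b)\}$ is a POVM on $\Hil_i$:
positivity gives $\bra v\Phi_i^*(M^b)\ket v=\Tr[M^b\Phi_i(\proj v)]\ge0$, and trace
preservation gives $\Phi_i^*(\1)=\1$. Since $0\preceq\rho_\omega^a\preceq\rho_\omega$, we
may take $\xi=\rho_\omega^a$ in~\eqref{eq:compat}, so
\begin{equation}\label{eq:key}
\Tr\!\big[M^b\,\Tr_{-i}\Tm_\omega(\rho_\omega^a)\big]
=\Tr\!\big[\Phi_i^*(M^b)\,\Tr_{-i}\rho_\omega^a\big].
\end{equation}
Thus \eqref{eq:obed} for the new rule and $\{M^b\}$ is, term by term, \eqref{eq:obed} for
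the old rule and $\{\Phi_i^*(M^b)\}$, which holds by assumption.
\end{proof}

Identity~\eqref{eq:key} says that the two deviations produce the same joint law of the
state, the recommendations and the action played. It also explains the asymmetry in
Definition~\ref{def:qis}. The map $\Tm_\omega$ is used by the mediator, who knows $\omega$,
while $\Phi_i^*$ is used by a player, who does not.

\subsection{Completeness}\label{sub:complete}

Call $Q$ \emph{classical} if each $\Hil_i$ has an orthonormal basis
$\{\ket{t_i}\}_{t_i\in T_i}$ such that
\[
\rho_\omega=\sum_{t\in T}\pi(t\mid\omega)\proj t\qquad\text{for all }\omega,
\]
where $T=\prod_iT_i$, $\ket t=\bigotimes_i\ket{t_i}$ and $\pi:\Omega\to\Delta(T)$. These
are the structures that are simultaneously diagonalizable in a product basis.

\begin{theorem}[Completeness for classical $Q$]\label{thm:complete}
Let $Q$ be classical and let $Q'$ be any quantum information structure. The following are
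equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $Q\qis Q'$.
\item $Q\inc Q'$.
\item There are operators $R_\omega^t\succeq0$ on $\Hil'$ and density operators
$\tau_i^{t_i}$ on $\Hil_i'$ such that, for all $\omega$, $t$ and $i$,
\begin{equation}\label{eq:coupling}
\sum_{s\in T}R_\omega^s=\rho'_\omega,\qquad
\Tr_{-i}R_\omega^t=\pi(t\mid\omega)\,\tau_i^{t_i}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii). Steps 1 and 2 prove
(ii)$\Rightarrow$(iii), and Step 3 proves (iii)$\Rightarrow$(i).

\emph{Step 1: a game of reports and bets.} Fix any full-support prior $\psi$ and put
$X_i=\Omega\times T_{-i}$. Let $q(t_i)$ be the probability of the signal $t_i$ and
$p_{t_i}\in\Delta(X_i)$ the belief it induces, so that
\[
\psi(\omega)\pi(t\mid\omega)=q(t_i)\,p_{t_i}(\omega,t_{-i});
\]
the belief is arbitrary if $q(t_i)=0$. Choose $\varepsilon>0$ no larger than any nonzero
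Euclidean distance between two beliefs of the same player. An action of player $i$ is
either a report $s\in T_i$, or a pair $(s,y)\in T_i\times X_i$, which is a report together
with a bet on $y$. If some opponent bets, $i$ receives $0$. Otherwise
$x=(\omega,a_{-i})$ lies in $X_i$, and $i$ receives
\[
u_i(s,x)=2p_s(x)-\|p_s\|^2,\qquad
u_i\big((s,y),x\big)=u_i(s,x)+\varepsilon\big(\delta_{xy}-p_s(y)\big).
\]
Call this game $G$. Under the belief $p=p_{t_i}$, the report $s$ earns $\|p\|^2-d^2$ in
expectation, where $d=\|p-p_s\|$. A bet adds
$\varepsilon(p(y)-p_s(y))\le\varepsilon d\le d^2$, since $d=0$ or $d\ge\varepsilon$. Hence
reporting $t_i$ without a bet is optimal under $p_{t_i}$.

Consider the truthful rule, $\rho_\omega^t=\pi(t\mid\omega)\proj t$ for $t\in T$ and
$\rho_\omega^a=0$ for $a\notin T$. It satisfies
\[
\psi(\omega)\Tr\!\big[M^b\,\Tr_{-i}\rho_\omega^t\big]
=q(t_i)\,\bra{t_i}M^b\ket{t_i}\;p_{t_i}(\omega,t_{-i}).
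\]
The gain of a deviation from $t_i$ is therefore a nonnegative combination of the expected
gains of fixed actions under $p_{t_i}$, none of which is positive. Bets are never
recommended, so the truthful rule is a QBCE of $(G,Q)$.

\emph{Step 2: the bets force \eqref{eq:coupling}.} By (ii), some QBCE $\{R_\omega^a\}$ of
$(G,Q')$ has the same outcome. Thus $R_\omega^a=0$ for $a\notin T$, which gives the first
identity in~\eqref{eq:coupling}, and $\Tr R_\omega^t=\pi(t\mid\omega)$. Fix $i$ and $t_i$.
If $q(t_i)=0$, both sides of the second identity vanish for any choice of $\tau_i^{t_i}$.
Otherwise put
\[
W_x=\psi(\omega)\Tr_{-i}R_\omega^t\quad\text{for }x=(\omega,t_{-i}),
\qquad W=\sum_{x\in X_i}W_x,
\]
so that $\Tr W=q(t_i)$. For $y\in X_i$ and a unit vector $v\in\Hil_i'$, take the deviation
$M^{(t_i,y)}=\proj v$, $M^{t_i}=\1-\proj v$ from the recommendation $t_i$.
By~\eqref{eq:obed},
\[
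\varepsilon\,\bra v\big(W_y-p_{t_i}(y)W\big)\ket v\le0 .
\]
The left sides sum to zero over $y$, so each is zero. As $v$ is arbitrary,
$W_y=p_{t_i}(y)W$. This is the second identity, with $\tau_i^{t_i}=W/q(t_i)$.

\emph{Step 3: the maps.} Assume (iii), so that $\Tr R_\omega^t=\pi(t\mid\omega)$. Write
$R_\omega^t=\pi(t\mid\omega)\beta_\omega^t$ with $\beta_\omega^t$ a density operator,
arbitrary when $\pi(t\mid\omega)=0$. The maps
\[
\Tm_\omega(\xi)=\sum_t\bra t\xi\ket t\,\beta_\omega^t,\qquad
\Phi_i(\zeta)=\sum_{t_i}\bra{t_i}\zeta\ket{t_i}\,\tau_i^{t_i}
\]
are positive and trace preserving, and $\Tm_\omega(\rho_\omega)=\rho'_\omega$. If $\xi$ is
supported on the support of $\rho_\omega$, only profiles with $\pi(t\mid\omega)>0$
contribute, and for these $\Tr_{-i}\beta_\omega^t=\tau_i^{t_i}$. Both sides
of~\eqref{eq:compat} then equal $\sum_t\bra t\xi\ket t\,\tau_i^{t_i}$.
\end{proof}

Following~\cite{BM2016}, a signal law $\pi$ is \emph{individually sufficient} for $\pi'$ if
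there are $\pi^*:\Omega\to\Delta(T\times T')$ with marginals $\pi$ and $\pi'$, and kernels
$\varphi_i:T_i\to\Delta(T_i')$, such that
$\sum_{t'_{-i}}\pi^*(t,t'\mid\omega)=\pi(t\mid\omega)\varphi_i(t_i'\mid t_i)$ for all
$i,\omega,t,t_i'$. Let $Q_\emptyset$ be the structure in which every $\Hil_i$ is $\C$.

\begin{corollary}[{\cite[Thms.~9.10 and~9.11]{Sezer2026}}]\label{cor:regimes}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $Q$ and $Q'$ are classical, with laws $\pi$ and $\pi'$, then each of $Q\qis Q'$
and $Q\inc Q'$ holds exactly when $\pi$ is individually sufficient for $\pi'$.
\item Every $Q'$ satisfies $Q'\qis Q_\emptyset$ and $Q'\inc Q_\emptyset$. Each of
$Q_\emptyset\qis Q'$ and $Q_\emptyset\inc Q'$ holds exactly when no marginal
$\Tr_{-i}\rho'_\omega$ depends on $\omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) From a solution of~\eqref{eq:coupling}, take
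$\pi^*(t,t'\mid\omega)=\bra{t'}R_\omega^t\ket{t'}$ and
$\varphi_i(t_i'\mid t_i)=\bra{t_i'}\tau_i^{t_i}\ket{t_i'}$. Conversely, given $\pi^*$ and
$\varphi_i$, the diagonal operators with these entries solve~\eqref{eq:coupling}.

(b) For the first claim, let every map in Definition~\ref{def:qis} be the trace and apply
Theorem~\ref{thm:main}. For the second, $Q_\emptyset$ is classical with a single signal
profile, and~\eqref{eq:coupling} reduces to $\Tr_{-i}\rho'_\omega=\tau_i$.
\end{proof}

\section{The limit of the converse: a worked example}\label{sec:example}

Theorem~\ref{thm:complete} needs its hypothesis on $Q$, even when $Q'$ is classical. Write
$\ket\pm=(\ket0\pm\ket1)/\sqrt2$.

\begin{proposition}\label{prop:counter}
Let $n=1$, $\Omega=\{0,1\}$ and $\Hil=\Hil'=\C^2$. Define $Q$ by $\rho_0=\proj0$,
$\rho_1=\proj+$, and $Q'$ by $\rho'_\omega=\proj\omega$. Then $Q\inc Q'$ holds and
$Q\qis Q'$ does not.
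\end{proposition}

\begin{proof}
Take any game and any QBCE under $Q$. Each $\rho_\omega$ has rank one, so
$\rho_\omega^a=\sigma(a\mid\omega)\rho_\omega$ for some $\sigma:\Omega\to\Delta(A)$. Put
\[
g_\omega(a,b)=\psi(\omega)\sigma(a\mid\omega)\big(u(b,\omega)-u(a,\omega)\big).
\]
The vectors $v_0=\ket-$ and $v_1=\ket1$ satisfy
$\bra{v_\omega}\rho_{\omega'}\ket{v_\omega}=\frac12\delta_{\omega\omega'}$. For $b\ne a$,
the deviation $M^b=\proj{v_\omega}$, $M^a=\1-M^b$ from $a$ thus has gain
$\frac12g_\omega(a,b)$. Hence $g_\omega(a,b)\le0$ for all $\omega,a,b$. Under $Q'$, the
rule $\sigma(a\mid\omega)\rho'_\omega$ has the same outcome, and any deviation from $a$ has
gain $\sum_{\omega,b}\bra\omega M^b\ket\omega\,g_\omega(a,b)\le0$. So $Q\inc Q'$.

Suppose $Q\qis Q'$. With one player, \eqref{eq:compat} gives
$\Phi_1(\rho_\omega)=\rho'_\omega$. The POVM $E_\omega=\Phi_1^*(\proj\omega)$ then has
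$\bra+E_0\ket+=\bra0E_1\ket0=0$, so $E_0\ket+=E_1\ket0=0$ by positivity. This gives
$\langle0\vert+\rangle=\bra0(E_0+E_1)\ket+=0$, a contradiction.
\end{proof}

The player in this example can occasionally learn the state with certainty, and can obey
whenever the attempt fails. That constrains the mediator as much as full information does.

\section{Concluding remarks}

The comparison theorem follows from sending decision rules forward and deviations backward.
Identity~\eqref{eq:key} holds for every decision rule, obedient or not, so the transfer
never increases the largest gain available to a player, and approximate equilibria transfer
with the same error. The Loewner characterization of~\cite{Sezer2026} keeps its role in
computing equilibria by semidefinite programming. We do not give a statistical
characterization of the incentive ordering for general $Q$;
Proposition~\ref{prop:counter} shows that any such condition must be strictly weaker than
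quantum individual sufficiency.

\end{document}
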